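# Solitons of equal mass in attractive quadratic mean field games on the line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic mean field games with a local attractive coupling are equivalent to a focusing nonlinear Schrödinger equation in imaginary time. On this basis, Ullmo, Swiecicki and Gobron argued that strongly interacting agents gather into a soliton. These games are not monotone, however, and may have many equilibria.

We consider the game on the line, with a coupling linear in the density, a bounded initial density with finite first moment, and smooth external and final costs with bounded derivatives. As the coupling tends to infinity, every sequence of Nash equilibria has a subsequence which, away from the two time boundaries, either vanishes at the soliton scale or splits into a fixed number $k$ of solitons, **all of mass $1/k$**. Equilibria with $k=1$ always exist in this limit. They form according to the Burgers equation and move according to Newton's law.

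When the external and final costs are zero, we prove two further results. Every $k$ occurs if the support of the initial density is a compact interval, so that the number of equilibria diverges with the coupling. At fixed coupling, only $k=1$ survives as the horizon tends to infinity.

## I. Introduction

Mean field games describe the Nash equilibria of a large population through a backward equation for the value function and a forward equation for the density [1, 2]. When agents dislike crowds, the system is monotone. Its solution is then unique and, under suitable assumptions, spends most of a long game near an ergodic state [3]. Much less is known when agents attract each other.

Ullmo, Swiecicki and Gobron [4] approached the attractive case through the nonlinear Schrödinger equation. Using a Gaussian ansatz, they found that a strongly interacting population contracts quickly into a soliton, which then moves as a classical particle. For two initial groups, they computed the approach velocities under the assumption that a single soliton is eventually formed. For general initial densities they expected solitons to appear, and left their distribution as an open problem.

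The rigorous theory of attractive games includes existence results [5, 6], the concentration of stationary ground states [7], and oscillating solutions obtained by bifurcation [8]. Convergence to a stationary state is known for weak attraction [9], and locally near stable states [10–12]. The one-dimensional model without external potential is also integrable [13, 14]. To our knowledge, none of these works describes all the time-dependent equilibria of a game with strong local attraction.

We give such a description for the one-dimensional model of [4]. It rests on the fact that, in suitable units and without external force, *the velocity of an agent plus its rank in the population is a martingale*. As a consequence, a free energy is convex in time along every equilibrium. This forces the density to break into solitons, or to vanish at their scale. Since agents are free to change soliton, the masses must then be equal. A single soliton is one possibility among many.

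Several ingredients have antecedents. Le Doussal [15] related the attractive Bose gas to diffusions with a rank-dependent drift, to the Burgers equation, and to the free energy used below. Tsai [16] used this relation to identify the clusters that minimize a large deviation functional. Our equilibria need not minimize anything. Convexity of entropies in time is known for Schrödinger bridges [17] and for monotone first order games [18]. The algebra behind the martingale is the Toda-type Bäcklund transformation of the cubic Schrödinger system [19].

Section II states the results and Section III derives the exact identities. The resolution into equal solitons is proved in Section IV. Sections V and VI treat equilibria with one soliton and with several. Regularity questions are collected in the Appendix.

## II. The strong coupling regime

### A. Model and reduced units

Each agent follows $dX_t=a\,dt+\sigma\,dW_t$ on $\mathbb R$ and minimizes the expectation of $\int_0^T(\frac\mu2a^2-U_0-gm)\,dt+c_T(X_T)$, with $g>0$. The mean field game system is
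$$
u_t-\frac{u_x^2}{2\mu}+\frac{\sigma^2}2u_{xx}=U_0+gm,\qquad m_t-\frac1\mu(mu_x)_x=\frac{\sigma^2}2m_{xx},\tag{2.1}
$$
with $u(T)=c_T$ and $m(0)=m_0$.

Throughout, $m_0$ is a bounded probability density with finite first moment and mean $\bar x_0$. The functions $U_0'$ and $c_T'$ are bounded together with all their derivatives. An *equilibrium* is a solution, smooth for $0<t\le T$, such that $a=-u_x/\mu$ is bounded and $m(t)$ is the law of $X_t$.

We measure velocities in units of $v_g=g/\mu\sigma^2$, lengths in units of $\mu\sigma^4/2g$, and costs in units of $\mu\sigma^2/2$. Then $dX_t=a\,dt+\sqrt2\,dW_t$, and
$$
u_t-\tfrac12u_x^2+u_{xx}=U+2m,\qquad m_t+(am)_x=m_{xx},\qquad a=-u_x,\qquad u(T)=c.\tag{2.2}
$$
These reduced units are used unless stated otherwise. The soliton of mass $\rho$ is
$$
S_\rho(x)=\frac{\rho^2}{8\cosh^2(\rho x/4)} .
$$
We write $\langle h\rangle=\int hm\,dx$. The *rank* of an agent is $F(x,t)=\int_{-\infty}^xm$, and the initial width is $R=1+\int|x-\bar x_0|\,m_0$.

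We study sequences of games, omitting the index, such that
$$
T/R\to\infty,\qquad \epsilon_0:=T\|U'\|_\infty+\|c'\|_\infty\to0,\tag{2.3}
$$
and each derivative of $U'$ and $c'$ is uniformly bounded. We refer to all these conditions as (2.3). They cover three limits of (2.1), the other data being fixed:

- strong coupling, $g\to\infty$, where the reduced $R$ and $T$ are of order $g$ and $g^2$;
- weak noise, $\sigma\to0$, where they are of order $\sigma^{-4}$ and $\sigma^{-6}$;
- long horizon, $T\to\infty$, provided $U_0=c_T=0$.

A sequence of times is a *bulk time* if $t/R\to\infty$ and $T-t\to\infty$. In the first two limits, every fixed interior time of the original game is a bulk time.

### B. Results

**Theorem 1 (resolution into equal solitons).** *Under (2.3), every sequence of equilibria has a subsequence for which one of the following holds at all bulk times.*

1. *There is an integer $k\ge1$, independent of time, such that*
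$$
\Big\|m(\cdot,t)-\sum_{j=1}^kS_{1/k}(\cdot-x_j(t))\Big\|_{L^1}\to0 .
$$
*Here $x_j$ is defined by $F(x_j,t)=(j-\frac12)/k$. Moreover $x_{j+1}-x_j\to\infty$ and $\dot x_j\to0$.*
2. *$\|m(\cdot,t)\|_\infty\to0$. We then set $k=\infty$.*

**Theorem 2 (one soliton).** *Assume (2.3).*

*(a) If $R=o\big(\log\min(T,1/\epsilon_0)\big)$, every sequence of equilibria has $k=1$. This applies in particular to the long horizon limit with $U_0=c_T=0$.*

*(b) There is always a sequence of equilibria with $k=1$.*

*(c) If $k=1$, then $\langle(a+F-\frac12)^2\rangle\to0$ and $W_1(m(t),m_B(t))=o(t)$, uniformly for $0<t\le T/2$. Here $W_1$ is the Wasserstein distance and*
$$
m_B(t)=2\,\partial_x^2\log\big(e^{t\partial_x^2}\Psi_0\big),\qquad \Psi_0(x)=\exp\Big(\tfrac14\int|x-y|\,m_0(y)\,dy\Big).
$$

*(d) Suppose that $k=1$ in the strong coupling or weak noise limit. In the original units, and along subsequences, $W_1(m(t),\delta_{x(t)})\to0$ for $0<t\le T$, where*
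$$
\mu\ddot x=-U_0'(x),\qquad x(0)=\bar x_0,\qquad \mu\dot x(T)=-c_T'(x(T)).
$$

**Theorem 3 (every $k$ occurs).** *Let $U=c=0$ and $m_0(x)=L^{-1}f(x/L)$, where $f$ is a bounded probability density whose support is a compact interval. Assume that*
$$
L\to\infty,\qquad T/L\to\infty,\qquad \log T=o(L).
$$
*For every integer $k\ge2$ there is a sequence of equilibria with $k$ solitons. At bulk times $x_j/L\to b_j$, where $b_1<\dots<b_k$ are the barycentres of the $k$ consecutive pieces of $f$ of mass $1/k$.*

The conditions on $L$ and $T$ hold in the strong coupling and weak noise limits. For these data, the number of equilibria therefore tends to infinity. By Theorem 2(a), the conclusion fails when $\log T/L\to\infty$. The horizon beyond which a single soliton is compulsory is thus exponential in the initial width.

## III. Rank formalism

### A. Two martingales

Introduce the backward drift $a^*=a-2m_x/m$ and the operators
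$$
\mathcal L=\partial_t+a\partial_x+\partial_x^2,\qquad \mathcal L^*=\partial_t+a^*\partial_x-\partial_x^2 .
$$
They satisfy $\frac d{dt}\langle h\rangle=\langle\mathcal Lh\rangle=\langle\mathcal L^*h\rangle$. Set
$$
v=a-\frac{m_x}m,\qquad w=\frac{m_x}m+F-\frac12,
$$
$$
A=w+v=F-\tfrac12+a,\qquad B=w-v=F-\tfrac12-a^* .
$$
Since $F_t=-mv$, the field $v$ is the velocity of the quantiles. The basic identities, valid also when $U$ depends on time, are
$$
\mathcal LA=-U_x,\qquad \mathcal L^*B=U_x.\tag{3.1}
$$

Indeed, differentiating (2.2) gives $\mathcal La=-U_x-2m_x$, while $\mathcal LF=2m_x$. For the second identity, $\Gamma=me^{u/2}$ solves $\Gamma_t=\Gamma_{xx}+(m+U/2)\Gamma$, and $a^*=-2\Gamma_x/\Gamma$. Hence $\mathcal L^*a^*=-U_x-2m_x$, while $\mathcal L^*F=-2m_x$.

By Itô's formula,
$$
A(x,t)=\mathbb E\Big[F(X_T,T)-\tfrac12-c'(X_T)+\int_t^TU_x\,ds\ \Big|\ X_t=x\Big].\tag{3.2}
$$
Every equilibrium therefore satisfies $|a|\le1+\epsilon_0$.

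In Section VI we shall apply our results to part of a population, treating the rest as an external potential. We therefore allow $U=U(x,t)$, and call a sequence of equilibria *admissible* if $T/R\to\infty$ and:

- **(A1)** $a$ is uniformly bounded, and for $t\ge1$ so are $m$, $U_x$ and each derivative of $a,m,U_x$;
- **(A2)** $\epsilon:=\int_1^T\langle U_x^2\rangle^{1/2}dt+\langle c'^2\rangle_T^{1/2}\to0$, and $\sup_{t\ge1}\langle|U-\langle U\rangle|\rangle\to0$.

The Appendix shows that (2.3) implies admissibility with $\epsilon\le\epsilon_0$. It also shows that admissible sequences satisfy
$$
\big\langle|\partial_x^jm/m|^p\big\rangle\le C_{j,p}\qquad(t\ge2).\tag{3.3}
$$
These bounds justify the integrations by parts below. Constants $C$ are uniform along the sequence. **We prove Theorems 1 and 2(a) for all admissible sequences**, with $\epsilon$ in place of $\epsilon_0$.

### B. A convex free energy

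Define
$$
\mathcal F=\int m\log m+\frac14\iint|x-y|\,m(x)m(y),\qquad D=\langle v_x^2+w_x^2\rangle .
$$
The equation $w_x=0$ reads $(\log m)_{xx}+m=0$, and its solutions are the solitons.

It is convenient to use the rank as a coordinate. We write $\hat h(q,t)=h(F^{-1}(q,t),t)$ and denote $\partial_q$ by a prime. Then $\langle h\rangle=\int_0^1\hat h\,dq$, and
$$
\hat m(0)=\hat m(1)=0,\qquad \hat w=\hat m'+q-\tfrac12,\qquad D=\int_0^1\hat m^2(\hat v'^2+\hat w'^2)\,dq.\tag{3.4}
$$

**Lemma 4.** *For $t\ge2$,*
$$
\dot{\mathcal F}=\langle vw\rangle,\qquad \ddot{\mathcal F}=D-\langle wU_x\rangle,\tag{3.5}
$$
$$
\dot{\mathcal F}\le D^{1/2}+D^{1/4}+2\epsilon.\tag{3.6}
$$

*Proof.* The interaction term equals $\frac12\int F(1-F)\,dx$. Since $F_t=-mv$, we obtain $\dot{\mathcal F}=\langle vw\rangle=\frac14\langle A^2-B^2\rangle$. By (3.1),
$$
\tfrac d{dt}\langle A^2\rangle=2\langle A_x^2\rangle-2\langle AU_x\rangle,\qquad \tfrac d{dt}\langle B^2\rangle=-2\langle B_x^2\rangle+2\langle BU_x\rangle .
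$$
This proves (3.5).

The bound (3.6) comes from the final condition. The variable $F(X_T,T)$ is uniform on $[0,1]$, so its integral over any event of probability $q$ is at least $q^2/2$. Integrating (3.2) over the event $\{F(X_t,t)\le q\}$ gives, for $t\ge1$,
$$
\int_0^q\hat a\ge-\epsilon,\qquad |\langle a\rangle|\le\epsilon.\tag{3.7}
$$
Let $V(q)=\int_0^q\hat v=\int_0^q\hat a-\hat m(q)$ and $P=\max(-V-\epsilon,0)$. By (3.7), $0\le P\le\hat m$. At both ends $P|V'|\le|am-m_x|\to0$, so
$$
\int_0^1P'^2=\int_0^1PV''\le\int_0^1\hat m|\hat v'|\le D^{1/2}.
$$
Hence $P\le D^{1/4}$. Finally,
$$
\langle vw\rangle=-\langle v_x\rangle+\tfrac12V(1)-\int_0^1V\le D^{1/2}+D^{1/4}+2\epsilon.\qquad\square
$$

By (3.3), $\dot{\mathcal F}$, $\dot D$ and $\langle w^2\rangle$ are bounded. Moreover $\int m\log m\ge-\log\big(2e\langle|x-\langle x\rangle|\rangle\big)$, by comparison with a two-sided exponential density. Thus
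$$
\int_2^TD\,dt\le C,\qquad |\dot D|\le C,\qquad \mathcal F(2)\le CR,\qquad \mathcal F\ge\tfrac18\langle|x-\langle x\rangle|\rangle-C.\tag{3.8}
$$

## IV. Resolution into solitons of equal mass

This section proves Theorem 1.

### A. The dissipation vanishes in the bulk

Let $s\le t$ be bulk times. By (3.8) there is $t'\in[t+1,T]$ with $D(t')\to0$, and then $\dot{\mathcal F}(t')\le o(1)$ by (3.6). By (3.8) and the mean value theorem, there is $s'\in[2,s-1]$ with
$$
\dot{\mathcal F}(s')\ge-CR/(s-3)=-o(1).
$$
Integrating (3.5) from $s'$ to $t'$, and using $|\dot D|\le C$, we get
$$
\int_s^tD\to0,\qquad \sup_{[s,t]}D\to0.\tag{4.1}
$$
Equation (3.5) also gives $\dot{\mathcal F}\le o(1)$ on $[2,t]$. With (3.7) and (3.8), it follows that
$$
\mathbb E|X_t-\bar x_0|=o(t).\tag{4.2}
$$

### B. Shape at a given time

At a bulk time, $\hat m$ is bounded in $H^1_0(0,1)$ by (3.3). Along a subsequence it converges, weakly and uniformly, to some $M\ge0$. By (3.4) and (4.1), $M''=-1$ on each component $(\alpha,\beta)$ of $\{M>0\}$. Thus
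$$
M(q)=\tfrac12(q-\alpha)(\beta-q)\quad\text{on }(\alpha,\beta).\tag{4.3}
$$
In particular $\int M'^2=\int M$. An integration by parts gives
$$
\int\hat m'^2=\langle m\rangle-\langle w_x\rangle\to\int M,
$$
so the convergence is strong in $H^1$.

Therefore $\hat w\to M'+q-\frac12$ in $L^2$. This limit equals $(\alpha+\beta-1)/2$ on each component, and $q-\frac12$ almost everywhere else. It is nondecreasing, so it is determined by its distribution.

### C. The shape does not depend on time

We use the time reversal theorem of Haussmann and Pardoux [20]. If $dX=a\,dt+\sqrt2\,dW$ has a bounded Lipschitz drift and a smooth positive density $m$, the reversed process is a diffusion with the same noise strength and with drift $-a+2m_x/m=-a^*$.

Apply Itô's formula forward to $A$ and backward to $B$. By (3.1), for $h=A$ or $B$ and for bulk times $s\le t$,
$$
\|h(X_t,t)-h(X_s,s)\|_{L^2}\le2\Big(\int_s^tD\Big)^{1/2}+\epsilon\to0.\tag{4.4}
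$$
The same bound follows for $v$ and $w$.

Averaging the forward and backward equations for $X$ gives
$$
X_t-X_s=\int_s^tv(X_r,r)\,dr+O_{L^2}\big(\sqrt{t-s}\big).
$$
Take $s=T/3$ and $t=2T/3$. Then (4.2) and (4.4) show that $\langle|v|\rangle\to0$ at time $T/3$, and hence at all bulk times.

Now fix a subsequence along which $\hat m(\cdot,T/2)\to M$. By (4.4), the limiting distribution of $w$ is the same at all bulk times. By Section IV B, $\hat m\to M$ in $H^1$ at all bulk times.

### D. Equality of the masses

Along a quantile, (2.2) gives
$$
\partial_t\hat u=\tfrac12a^2+m+A_x-av+U,\tag{4.5}
$$
the right side being evaluated at $F^{-1}(q,t)$. Multiply by a function $\varphi\in C_c(0,1)$ of zero mean, integrate in $q$, and average over $t\in[T/3,2T/3]$.

The left side tends to zero, by (4.2) and the bound on $u_x$. On the right, the last three terms contribute $o(1)$, by (4.1), Section IV C and (A2). Since $\hat a=\hat v+\hat m'$ is bounded and converges to $M'$ in $L^1$, we obtain
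$$
\int_0^1\varphi\,\big(\tfrac12M'^2+M\big)\,dq=0 .
$$
So $\frac12M'^2+M$ is constant almost everywhere. By (4.3) it equals $(\beta-\alpha)^2/8$ on each component, and it vanishes almost everywhere else. Either $M=0$, which is the case $k=\infty$, or there are $k$ components of length $\rho=1/k$.

In the latter case, we pass to the limit in the differential equation $F_x=\hat m(F)$. This gives $m(x_j+\cdot,t)\to S_\rho$ locally uniformly, and $x_{j+1}-x_j\to\infty$. The $k$ solitons carry the whole mass, so the convergence holds in $L^1$.

Near $x_j$ the density is bounded below, and $v$ and $A_x$ are uniformly Lipschitz. Both therefore tend to zero at $x_j$. With (4.5),
$$
\dot x_j\to0,\qquad \frac d{dt}u(x_j,t)-U(x_j,t)\to\frac{\rho^2}8.\tag{4.6}
$$
This proves Theorem 1. $\square$

We note for later use that, at bulk times, $\int m^2\to1/(12k^2)$. Also, $k=1$ if and only if the limit of $\hat w$ is constant, and this constant is then zero.

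## V. Equilibria with one soliton

The four subsections prove the four parts of Theorem 2.

### A. Very long horizons

Let $N=\min(T,1/\epsilon)$. At some time in $[T/2,T]$ we have $D\le C/T$. Lemma 4 then gives $\dot{\mathcal F}\le CN^{-1/4}$ on $[2,T/2]$. By (3.8), there is a time $t\in[\frac12N^{1/4},N^{1/4}]$ at which
$$
D\le CN^{-1/4},\qquad \langle|x-\langle x\rangle|\rangle\le CR .
$$
It is a bulk time. By Markov's inequality there is a point $x_*$ with $|x_*-\langle x\rangle|\le CR$, $|w(x_*)|\le C$ and $m(x_*)\ge1/(CR)$.

Fix $K$. Let $I$ be the largest interval around $x_*$, within $\{|x-x_*|\le KR\}$, on which $|w-w(x_*)|\le1$. On $I$ we have $|m_x/m|\le C$, so
$$
|w-w(x_*)|^2\le D\int_I\frac{dx}m\le CN^{-1/4}KR^2e^{CKR}\to0,
$$
because $R=o(\log N)$. Hence $I$ is the whole interval, and its mass is at least $1-C/K$. As $K$ is arbitrary, the limit of $\hat w$ is constant, and $k=1$. $\square$

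### B. Existence

Replace $m_0$ by the law of $\lambda X_0$, with $1/R\le\lambda\le1$. The Appendix constructs a compact map with bounded range whose fixed points are equilibria. By the Leray–Schauder continuation theorem [21], a connected set of fixed points joins $\lambda=1/R$ to $\lambda=1$.

On this set, $\int m(x,T/2)^2dx$ is continuous. Theorem 1 applies to any choice of one point from each such set. Uniformly on the set, this quantity is therefore either within $o(1)$ of $1/12$, or at most $1/48+o(1)$.

At $\lambda=1/R$ the initial width is bounded, so the first alternative holds by part (a). By connectedness it holds at $\lambda=1$. $\square$

### C. Formation of the soliton

If $k=1$, then $\langle A^2\rangle\to0$ at time $T/2$, since $A=v+w$ is bounded. By (3.1), $\langle A^2\rangle^{1/2}_t\le\langle A^2\rangle^{1/2}_{T/2}+\epsilon_0$ for $t\le T/2$. This is the first claim.

The function $h=F-\frac12$ satisfies
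$$
h_t=h_{xx}+hh_x-Am .
$$
Without the last term, the solution is $2\partial_x\log(e^{t\partial_x^2}\Psi_0)$, by the Cole–Hopf formula. The $L^1$ contraction property of the viscous Burgers equation gives
$$
W_1(m(t),m_B(t))\le\int_0^t\langle|A|\rangle\,ds=o(t).\qquad\square
$$

Formation takes place on times of order $R$, on which this error is $o(R)$. In particular, the speed at which a group of mass $\rho$ approaches a second, distant group is $\frac12(1-\rho)v_g$. The Gaussian ansatz of [4] gave $\sqrt{3/4\pi}\approx0.489$ in place of $\frac12$.

### D. Dynamics of the soliton

We must exclude that a small, distant part of the population displaces the centre of mass. We show that at bulk times
$$
\mathbb E\,d_t=o(R),\qquad d_t:=|X_t-x_1(t)|.\tag{5.1}
$$
By Theorem 1 and (4.6), there is a constant $K$ such that eventually, on $[KR,T-K]$,
$$
|\dot x_1|\le1,\qquad \tfrac d{dt}u(x_1,t)\ge U(x_1)+\tfrac1{10},\qquad m\le\tfrac1{100}\ \text{ where }|x-x_1|\ge K .
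$$

Condition on the past at a time $r$ in this interval. Let $\tau$ be the first time from $r$ on at which $d\le K$, capped at $T-K$, and let $d^*=\sup_{[r,\tau]}d$. Consider
$$
J_t=u(X_t,t)-u(x_1(t),t).
$$
Since $\mathcal Lu=U+2m-\frac12a^2$, the drift of $J$ before $\tau$ is at most $-\frac2{25}+\|U'\|_\infty d_t$. We have $J_r\le2d_r$. We also have $J_\tau\ge-C-\epsilon_0d^*$, where for $\tau=T-K$ we use $u=c-KU+O(K)$. Finally,
$$
d^*\le d_r+3(\tau-r)+\sqrt2\sup_{[r,\tau]}|W-W_r| .
$$

It follows that $\tau-r\le C(1+d_r+\mathcal M)$, where $\mathcal M$ is the sum of the suprema of two martingales with quadratic variations at most $C(\tau-r)$. The Burkholder–Davis–Gundy inequality gives
$$
\mathbb E_r\big[(\tau-r)^4+(d^*)^4\big]\le C(1+d_r)^4 .
$$
Consequently
$$
\mathbb E_r[d_t;\ \tau\ge t]\le C(1+d_r)\min\Big(1,\frac{(1+d_r)^3}{(t-r)^3}\Big).\tag{5.2}
$$

Decompose $\mathbb E\,d_t$ according to the last visit to $\{d\le K\}$ during $[KR,t]$. If it lies in $(t-i-1,t-i]$, then $d_{t-i}$ is at most $K+3$ plus a Brownian oscillation over unit time. By (5.2), this event contributes at most $C(1+i)^{-3}$. If there is no visit, apply (5.2) with $r=KR$. The original initial density is fixed, so $d_{KR}/R$ is uniformly integrable and the contribution is $o(R)$. Since $R\to\infty$, this proves (5.1).

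The same estimate holds at $t=T-K$, and the drift is bounded on $[T-K,T]$. In the original units we thus have $\langle|x-\langle x\rangle|\rangle\to0$ for $0<t\le T$. Since $\langle a\rangle=\langle A\rangle$, (3.1) yields the Ehrenfest relations of [4]:
$$
\mu\frac{d^2}{dt^2}\langle x\rangle=-\langle U_0'\rangle,\qquad \mu\frac d{dt}\langle x\rangle\Big|_{t=T}=-\langle c_T'\rangle .
$$
The Arzelà–Ascoli theorem and dominated convergence give part (d). $\square$

## VI. Equilibria with several solitons

We now prove Theorem 3. We deform the game into one with $k$ groups too distant to meet, and use a degree argument. The value function has a front between two neighbouring solitons, which separates the agents heading left from those heading right. A small mass imbalance makes this front drift, so we let the masses adjust during the deformation.

### A. A deformation of the game

Let $\rho=1/k$ and $\bar q_j=(j-\frac12)\rho$. Let $y_0<\dots<y_k$ cut the support of $f$ into pieces $f_1,\dots,f_k$ of mass $\rho$, and set $z_j=(b_j+b_{j+1})/2$.

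Let $\zeta$ be the uniform density on $[-1,1]$. For $\beta\in\mathbb R^{k-1}$ with $|\beta|_\infty\le\rho/4$, and $\beta_0=\beta_k=0$, consider the initial density
$$
\sum_{j=1}^k(1+k\beta_j-k\beta_{j-1})\Big[(1-\theta)\rho\,\zeta(x-\Lambda b_j)+\theta L^{-1}f_j(x/L)\Big].
$$
With a small constant $\delta$ and a further parameter $\omega$, the deformation has three stages.

1. $\theta=\omega=0$, and $\Lambda$ decreases from $T/\delta$ to $L$.
2. $\Lambda=L$, $\omega=0$, and $\theta$ increases from $0$ to $1$.
3. $\Lambda=L$, $\theta=1$, and $\omega$ increases from $0$ to $1$.

**In the rest of this section, $x$, $t$ and $u$ are divided by $\Lambda$.** Put $\nu=1/\Lambda$, $H=T/\Lambda\ge\delta$ and $G=a+F$. By (3.1),
$$
F_t+(G-F)F_x=\nu F_{xx},\qquad G_t+(G-F)G_x=-\nu G_{xx},\qquad G(H)=F(H).\tag{6.1}
$$
Thus $G$ is the distribution function of *dual particles*, which diffuse backward in time with drift $-a$. The functions $m=\nu F_x$ and $n=\nu G_x$ are nonnegative and uniformly bounded, and
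$$
|a|\le1,\qquad u_t=\tfrac12a^2+m+n.\tag{6.2}
$$
Along an agent, $u$ has drift $2m-\frac12a^2$. Along a dual particle, in backward time, it has drift $\frac12a^2-2n$.

The intended positions of the fronts are the lines
$$
\ell_j(t)=z_j+\frac L\Lambda\Big(1-\frac tH\Big)(y_j-z_j),\qquad 1\le j\le k-1 .
$$
Their slopes are $O(L/T)$. We add $\ell_0=y_0-1$ and $\ell_k=y_k+1$. Let $d=\min_j|x-\ell_j|$, and define the *cells*
$$
\mathcal C_j(r)=\{\ell_{j-1}+r\le x\le\ell_j-r\}.
$$

Let $Q_j=F(\ell_j(H),H)$, and let $\xi_j$ be the barycentre of the agents between $\ell_{j-1}$ and $\ell_j$ at time $H$. Writing $\Delta Q_j=Q_{j+1}-2Q_j+Q_{j-1}$, set
$$
Z_j=\frac{\xi_j+\xi_{j+1}}2-y_j-\frac T{4L}\Delta Q_j .
$$
With $\mathcal T$ the map of the Appendix, we solve for $(a,\beta)$ the system
$$
a=\mathcal T(a),\qquad (1-\omega)Z=\omega\beta.\tag{6.3}
$$
At the end of the deformation $\beta=0$, so a solution is an equilibrium of the game of Theorem 3.

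Let $K=8k(y_k-y_0+2)$. Choose $\eta$ small depending on $k$ and $f$, and then $\delta$ small depending also on $\eta$. Let $\Omega$ be the set of deformation parameters and pairs $(a,\beta)$, with $\|a\|<3$, such that:

- **(G1)** $|F-j\rho|<\eta$ where $|x-\ell_j|\le10\delta$, for $0\le j\le k$;
- **(G2)** $|G-\bar q_j|<\eta$ in $\mathcal C_j(\delta)$, for $t\le H-K$;
- **(G3)** $a\,\partial_xd>-\delta/(4K)$ in $\mathcal C_j(\delta)\cap\{d\le3\delta\}$;
- **(G4)** $|\beta|_\infty<\rho/4$.

Here $F$ and $G=A+\frac12$ are those computed by $\mathcal T$. The set $\Omega$ is open. On its closure the non-strict inequalities hold, with (G2) restricted to $t<H-K$.

**Proposition 5.** *For large $L$, every solution of (6.3) in $\overline\Omega$ lies in $\Omega$. So does every solution with $|\beta|_\infty\le\rho/4$ at the start of the deformation. Along any sequence of such solutions with $L\to\infty$, cell $j$ contains at bulk times a single soliton, whose mass tends to $\rho$ and whose position tends to $b_j$.*

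*Proof of Theorem 3.* At the start, $H=\delta$. For any drift bounded by $2$, the agents stay near the points $b_j$, so $Q_j=j\rho+\beta_j+o(1)$. Hence $\frac{4L}TZ=-\Delta\beta+o(1)$.

On the set $\{\|a\|<3,\ |\beta|_\infty<\rho/4\}$, the linear homotopy from $(a-\mathcal T(a),\frac{4L}TZ)$ to $(a,-\Delta\beta)$ thus has no zero on the boundary. Since $-\Delta$ is positive definite, the Leray–Schauder degree is $1$.

By Proposition 5 and excision, the degree on the initial section of $\Omega$ is also $1$. By Proposition 5 and homotopy invariance [21], it remains $1$ to the end. This gives an equilibrium, and the last assertion of the proposition describes it. $\square$

### B. Two tools

We call a quantity *negligible* if it is $O(e^{-\kappa\Lambda})$ for some $\kappa>0$. Since $\log T=o(L)$, it stays negligible after multiplication by any power of $T$.

Fix $\gamma>0$. A continuous martingale whose quadratic variation grows at rate at most $2\nu$ has, outside an event of negligible probability, all its increments on $[0,H]$ bounded by $\gamma(1+|t'-t|)$. Statements about particles are understood outside such events. In particular, particles have speed at most $1$ in the limit.

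**Lemma 6.** *Fix $r>0$ and a line $\lambda(t)$ of slope $o(1)$. Suppose that, on an interval of time starting at $0$,*
$$
|F-j\rho|\le\eta\ \text{ for }|x-\lambda|\le3r,\qquad a\,\mathrm{sgn}(x-\lambda)\ge\rho/3\ \text{ for }r\le|x-\lambda|\le3r .
$$
*Then, on this interval, for any fixed $r'\in(r,3r)$ and small $\gamma>0$:*

1. *An agent at distance at least $r'$ from the line stays at distance at least $r'-\gamma$. A dual particle at distance at most $r'$ stays at distance at most $r'+\gamma$. This holds on each side separately.*
2. *No agent stays within distance $2r$ during all of $[0,C_1r]$, where $C_1=400k^2$.*

*Proof.* In the zone $r\le|x-\lambda|\le3r$, the distance of an agent has drift at least $\rho/4$, and that of a dual particle has drift at most $-\rho/4$. The bound on the noise gives the first claim.

By (6.2), $u$ increases at rate at least $\rho^2/20$ along $x=\lambda+2r$. An agent staying within distance $2r$ up to time $t$ therefore sees $u$ increase by at least $\rho^2t/20-8r$. On the other hand, the interior gradient estimate for $F$ gives $m\le C\eta$ there for $t\ge\nu$. By Itô's formula, the increase is at most $C\eta t+C\nu+\gamma(1+t)$. For small $\eta$ and $\gamma$, this forces $t<C_1r$. $\square$

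**Lemma 7.** *Let $h$ be a weak solution of $h_t=hh_x$, nondecreasing in $x$ from $-\rho/2$ to $\rho/2$, such that $dh(\cdot,0)$ has compact support of diameter $l$. Then the barycentre of $dh$ is constant. The right end of its support is*
$$
\sup_{0<r\le\rho}\big[\bar x(r)-\tfrac12(\rho-r)t\big],
$$
*where $\bar x(r)$ is the barycentre of the rightmost initial mass $r$. A symmetric formula gives the left end. For $t\ge2l/\rho$, $dh$ is a single atom.*

*Proof.* Such a solution is an entropy solution. By Hopf's formula for convex data [22], the Legendre transform of its primitive is obtained by subtracting $tp^2/2$ from the initial one and taking the convex envelope on $[-\rho/2,\rho/2]$. The barycentre is the mean slope of this envelope, and the ends of the support are its extreme slopes. The last claim follows from $\bar x(r)-\bar x(\rho)\le(\rho-r)l/\rho$. $\square$

Wherever $G\to\bar q_j$ locally uniformly, (6.1) shows that limits of $F-\bar q_j$ solve this equation. Wherever $F\to j\rho$, limits of $G-j\rho$ solve it in backward time. Limits exist by monotonicity and the bound on speeds.

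We shall also use as barriers the functions $\phi_\alpha(x)=\alpha\tanh(\alpha x/2\nu)$, which satisfy $\nu\phi_\alpha''+\phi_\alpha\phi_\alpha'=0$.

### C. Proof of Proposition 5

Take a sequence of solutions as in the proposition, with $L\to\infty$. It suffices to prove the conclusions along a subsequence. We may assume that the stage is fixed, that bounded parameters converge, and that $H$ converges or tends to infinity. In stages 2 and 3, $H\to\infty$.

**Step 1: the cells do not exchange agents.** Let $t_0=0$ in stage 1, and $t_0=C_1\delta$ otherwise. By (G1) and (G2), Lemma 6 applies to the inner lines with $r=\delta$, for $t<H-K$. Its first part also applies to the inner sides of $\ell_0$ and $\ell_k$. During the remaining time, (G3) lets an agent's distance to the lines fall below $2\delta$ by at most $\delta/4$, up to an arbitrarily small error. Hence
$$
\text{from time }t_0\text{ on, each agent stays in one cell }\mathcal C_j(1.5\delta).\tag{6.4}
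$$
At the start of the deformation, (6.4) holds simply because $H=\delta$. In that case (G1)–(G3) are not used below.

By (6.4), $F-Q_j$ is negligible for $|x-\ell_j|\le1.5\delta$ and $t\ge t_0$. Let $\chi$ be a smooth cutoff, equal to $1$ on $\mathcal C_j(1.3\delta)$ and to $0$ outside $\mathcal C_j(\delta)$. The interaction force acting on the cell is
$$
-2\nu\int\chi F_{xx}\,dF=\int m\chi_x\,dF .
$$
So every term of $\frac d{dt}\int\chi a\,dF$ contains a derivative of $\chi$ and is negligible. Since $a(H)=0$, the momentum of each cell is negligible for $t\ge t_0$. Its barycentre therefore stays at $\xi_j$, up to a negligible error. In stage 1 this gives $\xi_j\to b_j$ and $Q_j=j\rho+\beta_j+o(1)$.

**Step 2: motion of the fronts, when $H\to\infty$.** For $t\le H-K-1$, (G2) and the gradient estimate give $n\le C\eta$ in $\mathcal C_j(1.1\delta)$. Along a dual particle in this set, $u$ thus has drift at least $-C\eta$. But in backward time $u$ decreases at rate at least $\rho^2/20$ along $x=\ell_j-2\delta$, and its oscillation across the cell is bounded. So every dual particle leaves $\mathcal C_j(1.1\delta)$ within a bounded time. By Lemma 6, it never afterwards enters any $\mathcal C_i(1.2\delta)$.

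Hence there is a constant $K'>K$ such that $dG$ has negligible mass in $\mathcal C_j(1.2\delta)$ for $t\le t_1:=H-K'$. Testing (6.1) against a bump function near $b_j$ shows that the value of $G$ there changes negligibly in time. The vanishing of the momentum $\int\chi(G-F)\,dF$ identifies this value. Up to a negligible error,
$$
G=\tfrac12(Q_{j-1}+Q_j)\quad\text{in }\mathcal C_j(1.2\delta),\qquad 0\le t\le t_1.\tag{6.5}
$$

For $1\le j\le k-1$, let $Y_j(t)$ be the barycentre of $dG$ restricted to $|x-\ell_j|\le1.3\delta$. On $[t_0,t_1]$, the dual particles there stay there and see $F=Q_j$. The velocity of their barycentre is the average of $G-Q_j$ with respect to $dG$. By (6.5), this average is $\frac14\Delta Q_j$. Up to a negligible error,
$$
Y_j(t)=Y_j(t_1)-\tfrac14(t_1-t)\,\Delta Q_j,\qquad t_0\le t\le t_1.\tag{6.6}
$$
Since $Y_j$ is bounded, $\Delta Q\to0$, and so $Q_j\to j\rho$. When $H$ is bounded we are in stage 1, and $Q_j\to j\rho$ follows from $Z=0$.

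**Step 3: one soliton per cell, and the end of the game.** Consider the agents lying between $\ell_{j-1}$ and $\ell_j$ at time $t_0$. In the units of (2.2), their density $m_j$, of mass $\rho_j\to\rho$, is an equilibrium in the potential $U=2(m-m_j)$. The scaling $x\mapsto\rho_jx$, $t\mapsto\rho_j^2t$ normalizes its mass.

By (6.4) and interior estimates, $U$ and $U_x$ are negligible outside a set of negligible $m_j$-mass. The initial width is bounded in stage 1, and is $O(L)$ otherwise. So this sequence is admissible.

It has one soliton. In stage 1 this is Theorem 2(a). In the other stages, (6.5) says that its field $A$ tends to zero at mid-time, and then so does its field $w$.

At its bulk times, each group is thus concentrated at its barycentre $\xi_j$. By the bound on speeds, it remains so up to time $H$, and in stage 1 from time $0$ on. In particular, for bounded $H-t$, we have $m\to0$ away from the points $\xi_j$.

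By (6.2), $u$ converges locally uniformly in $(x,H-t)$ along a subsequence. The limit is a Lipschitz viscosity solution of the backward equation $u_t=\frac12u_x^2$ off the lines $x=\xi_j$. It vanishes at $t=H$, and by (4.6) it equals $-\rho^2(H-t)/8$ on these lines. Uniqueness for this boundary value problem [23] gives, for bounded $x$ and $H-t$,
$$
u=\min\Big\{0,\ \frac\rho2\min_j|x-\xi_j|-\frac{\rho^2}8(H-t)\Big\}+o(1).\tag{6.7}
$$
Since $G=F-u_x$ is monotone, the derivative of (6.7) converges uniformly away from the corners. Near a corner other than the $\xi_j$, its limit points lie between the two one-sided slopes.

**Step 4: the fronts are sharp, when $H\to\infty$.** By (6.7), at time $t_1$ the limit of $G$ jumps from $\bar q_j$ to $\bar q_{j+1}$ at $(\xi_j+\xi_{j+1})/2$. By (6.5), this point is the limit of $Y_j(t_1)$.

For any $t\in[t_0,t_1]$, apply Lemma 7 to the limit of $G-j\rho$ on $|x-\ell_j|\le1.3\delta$, extended by constants, going backward from time $\min(t+1,t_1)$. This shows that $G$ is asymptotically a single step located at $Y_j(t)$. By (6.6) and the definition of $Z$,
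$$
Y_j(t)=\frac{\xi_j+\xi_{j+1}}2+\frac L\Lambda\Big(1-\frac tH\Big)\Big(y_j+Z_j-\frac{\xi_j+\xi_{j+1}}2\Big)+o(1).\tag{6.8}
$$

The outer lines are simpler. For $x\le\ell_0+1.3\delta$, $F$ is negligible at all times. The function $\gamma+\phi_{\rho/2-2\gamma}(x-\ell_0)$ is therefore a subsolution of the backward equation for $G$. It lies below $G$ at time $t_1$ by (6.7), and on the lateral boundary by (6.5). Letting $\gamma\to0$, we get $G\to\bar q_1$ on $[\ell_0+\delta,\ell_0+1.3\delta]$, uniformly for $t\le t_1$. The argument at $\ell_k$ is symmetric.

**Step 5: the beginning of the game, in stages 2 and 3.** By (6.8), for bounded $t\ge t_0$ the front converges to $Y_j^*=y_j+\lim Z_j$, with $|Y_j^*-y_j|\le1.3\delta$. We show that it stays sharp down to $t=0$.

Let $r_*$ be the infimum of the $r>0$ such that, uniformly for bounded $t\ge0$,
$$
G\to j\rho+\tfrac\rho2\,\mathrm{sgn}(x-Y_j^*)\qquad\text{on } r\le|x-Y_j^*|\le8\delta .
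$$
By (6.5), $r_*\le2.5\delta$. For $r_*<r<2.6\delta$, Lemma 6 applies to the line $x=Y_j^*$ on bounded time intervals. It gives $F\to j\rho$ on $|x-Y_j^*|\le1.5r$, for bounded $t\ge C_1r$. By Lemma 7, the front remains a single step at $Y_j^*$ down to time $C_1r$.

For earlier times we use only $|F-j\rho|\le\eta$. On $|x-Y_j^*|\le8\delta$, the functions
$$
j\rho\pm\gamma+\phi_{\rho/2}\Big(x-Y_j^*\pm\big[\gamma+(\eta+\gamma)(C_1r-t)\big]\Big)
$$
are a supersolution and a subsolution for $G$, with the right boundary inequalities. Letting $\gamma\to0$ gives $r_*\le C_1\eta\,r$. Since we may assume $C_1\eta<1$, it follows that $r_*=0$.

Lemma 6 now applies for every small $r$. Agents starting at a positive distance from $Y_j^*$ therefore stay on their side of it. The initial law has a bounded density near $Y_j^*$, so $F(Y_j^*,0)\to j\rho$. On the other hand, $F(y_j,0)=j\rho+\beta_j$.

In stage 2, $Z=0$, and therefore $\beta\to0$. In stage 3, the limit of $F(\cdot,0)$ is strictly increasing near $y_j$. The limits of $Z_j$ and $\beta_j$ are then either both zero or of strictly opposite signs, and (6.3) excludes the latter. In both stages, $Z\to0$, $\beta\to0$ and $Y_j^*=y_j$.

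Between consecutive fronts, $G\to\bar q_j$. So for bounded times the limit of group $j$ evolves by Lemma 7, starting from $(1-\theta)\rho\,\delta_{b_j}+\theta f_j$. Its barycentre is $b_j$, whence $\xi_j\to b_j$. Splitting the supremum in Lemma 7 at $r=\rho/2$ shows that its support stays at distance at least $\min(c_0,\rho t/4)$ from $y_{j-1}$ and $y_j$, where $c_0>0$ depends only on $f$ and $k$.

Thus, for bounded $t\ge50k\delta$, we have $F\to j\rho$ on $|x-\ell_j|\le10\delta$. For $t\le50k\delta$, the bound on speeds gives $|F-j\rho|\le Ck\delta\|f\|_\infty+o(1)<\eta/2$ there.

**Step 6: conclusion.** In every stage, $\beta\to0$, $Z\to0$ and $\xi_j\to b_j$. We check the strict inequalities.

- (G4) holds because $\beta\to0$.
- (G1) follows from Step 3, and from Step 5 for bounded times in stages 2 and 3.
- For bounded $H-t$, we have $\ell_j\to z_j$ for the inner lines, and (6.7) gives (G2) and (G3). Our choice of $K$ makes the second term of the minimum negative on $[\ell_0,\ell_k]$ when $H-t\ge K$.
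- For $t\le t_1$, (6.8) gives $Y_j=\ell_j+o(1)$. Then (G2) follows from (6.5) and Steps 4 and 5, and (G3) follows from (G1) and (G2).

The last assertion of the proposition follows from Step 3. $\square$

## VII. Conclusion

For the one-dimensional game with linear local attraction and smooth costs with bounded derivatives, the scenario of [4] is correct for one family of equilibria. In that family, the velocity of an agent during formation is, to leading order, $v_g(\frac12-F)$. It depends only on the agent's rank.

Other equilibria exist, at least for the data of Theorem 3, and Theorem 1 determines the possible soliton masses. By (4.6), a soliton of mass $\rho$ gives its members a gain $g^2\rho^2/8\mu\sigma^4$ per unit time. Unequal solitons cannot coexist at rest, because agents would move to the heavier one. Equal solitons can, although the gain is then $k^2$ times smaller than in a single group.

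We have not determined the motion of several solitons in an external potential, nor whether an equilibrium with given $k$ is unique. The identities (3.1) are specific to one dimension and to a linear coupling, and the corresponding classification for other interactions remains open.

## Appendix: Regularity and the fixed point map

**Uniform estimates.** Under (2.3), (3.2) gives $|a|\le2$ eventually. The functions $F$ and $A$ are bounded solutions of linear parabolic equations with drift $a=A-F+\frac12$, and $A(T)=F(T)-\frac12-c'$. Apply the local $W^{2,1}_p$ and Schauder estimates [24] alternately to $F$ and to $A$. This bounds all their derivatives on $[\frac12,T]$, uniformly in $m_0$ and $T$, and proves (A1).

Clearly $\epsilon\le\epsilon_0$, and $\langle|U-\langle U\rangle|\rangle\le C\|U'\|_\infty(R+T)\to0$. This proves (A2). In Section VI the initial densities are uniformly bounded, so the gradient estimates for $F$ and $G$ extend to $t=0$.

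**Proof of (3.3).** By Girsanov's theorem and (2.2), the transition density from $(y,t-1)$ to $(x,t)$ is
$$
p(y,x)=\frac{e^{-(x-y)^2/4}}{\sqrt{4\pi}}\;e^{[u(y,t-1)-u(x,t)]/2}\;\mathbb E\exp\int_{t-1}^t\big(m+\tfrac12U\big)\,ds,
$$
where the integral is taken along a Brownian bridge from $y$ to $x$. The bridge is affine in $x$, so (A1) gives $|\partial_x^jp|\le C_j(1+|x-y|)^jp$. Hence
$$
|\partial_x^jm/m|(X_t,t)\le C_j\,\mathbb E\big[(1+|X_t-X_{t-1}|)^j\ \big|\ X_t\big].
$$
Jensen's inequality gives (3.3). The finite first moment gives $\int m^{3/4}<\infty$, which controls the logarithm when the entropy is differentiated.

**The map $\mathcal T$.** Assume $\epsilon_0\le1$. Consider the Banach space of continuous functions on $\mathbb R\times[0,T]$ with finite norm $\|a\|=\sup|a|/(1+|x|)$.

Given $a$, truncate it to $[-2,2]$ and let $X$ be the diffusion with this drift and initial density $m_0$. Let $F$ be its distribution function, define $A$ by (3.2), and set
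$$
\mathcal T(a)=A-F+\tfrac12 .
$$
For each fixed game or deformation, the functions $\mathcal T(a)$ are bounded by $2$ and uniformly Hölder continuous. So $\mathcal T$ has relatively compact range. By uniqueness for the linear equations, it is continuous in $a$ and in the initial distribution function.

A fixed point is smooth for $t>0$, and satisfies $\mathcal La=-U'-2m_x$ and $a(T)=-c'$. Defining $u$ by $u_t=\frac12a^2+a_x+U+2m$ and $u(T)=c$ gives $u_x=-a$, and hence an equilibrium.
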